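# Self-Consistent Supporters in a Two-Party Policy Competition: Existence, Convergence, and a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the policy competition game of Lin, Lu, Chen and Hung (2025), two parties choose policies in the Euclidean unit ball, and each maximizes the expected utility of its supporters. The supporters are fixed in advance, so at equilibrium some of them may prefer the other party's policy. We ask whether the voters can be divided so that this does not happen, and whether they reach such a division by changing sides. First, we answer both questions affirmatively for every finite non-unanimous electorate, in every dimension $k\ge2$, and for every smooth symmetric log-concave winning probability. The proof constructs a potential from the equilibrium conditions. Next, we show that at most $\pi/\varepsilon^2$ rounds of switching have normalized regret at least $\varepsilon$, whatever the numbers of voters and issues. Finally, we show that among smooth, positively curved policy spaces of dimension at least three, each of existence and convergence holds for all electorates if and only if the policy space is an ellipsoid.

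## 1 Introduction and Motivation

Since Wittman [15] and Calvert [4], parties have often been modeled as caring about the policy that is implemented, with winning as a means to that end. Lin, Lu, Chen and Hung [10], building on [9], recently studied a multi-dimensional game of this kind. A voter values a policy by its inner product with her preference vector. A party's chance of winning grows with the total utility of its policy, and its payoff is the expected utility of its own supporters. They proved that the game has a pure-strategy Nash equilibrium (PSNE).

In that game, who supports which party is part of the input, and nothing requires a supporter to like her party's policy better than the alternative. If she leaves, both parties' objectives change. Both policies then move, and other voters may wish to leave in turn. This raises the question that we study.

> *Can the voters always be divided into two parties so that, at the resulting PSNE, everyone prefers her own party's policy? If dissatisfied voters keep changing sides, must the process stop?*

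### 1.1 Our Contributions

Consider three voters with preference vectors $q_1=(0.5,0.1)$, $q_2=(-0.1,0.2)$ and $q_3=(-0.4,0.3)$. Let the first two support party $A$ and the third support party $B$. The parties' total preferences $(0.4,0.3)$ and $(-0.4,0.3)$ are mirror images, and so are their equilibrium policies. Hence voter 2 prefers the policy of $B$.

If parties ignored their chances of winning, such defections would end for a simple reason. Every defection would raise the total utility that voters draw from their own party's policy, and no policy adjustment would lower it. This argument works in any policy space. Electoral competition invalidates it, because a party gives up some of its supporters' utility in order to win. We show that the answer then depends on the shape of the policy space.

- On the ball, every non-unanimous electorate has a division into two nonempty parties, and a PSNE, at which every voter strictly prefers her own party's policy. Starting from any division in which the parties disagree, switching terminates, in any order and in groups of any size (Theorem 1).
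- The squared normalized regrets along any such process sum to at most $\pi$ (Theorem 2).
- For $k\ge3$, every smooth, positively curved policy space other than an ellipsoid has an electorate for which existence and convergence both fail (Theorem 3).

All three results cover the affine winning probability of [10], as well as logistic and probit winning probabilities of any steepness.

**Organization of this paper.** Sect. 1.2 reviews earlier work and Sect. 2 sets up the model. Sect. 3 constructs the potential and proves existence. Sect. 4 bounds the number of rounds, and Sect. 5 characterizes ellipsoids. Sect. 6 lists open problems.

### 1.2 Related Work

#### 1.2.1 On Party Formation

**On fixed supporters.** Lin, Lu and Chen [9] studied PSNE and the price of anarchy for finitely many candidates, and [10] treats continuous policies. Both fix the supporters. Our Lemmas 1–3 also concern a fixed division. We use them as tools, since we need to know how the PSNE moves when the division changes.

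**On endogenous membership.** Requiring platforms and memberships to be mutually consistent is an established idea. It appears in Baron [2], and Roemer [12, Ch. 5] combines it with Wittman competition on a one-dimensional policy space. Our stability notion adapts this requirement to the game of [10].

The closest multi-dimensional existence theorems that we know are those of Caplin and Nalebuff [5] and of Gomberg, Marhuenda and Ortuño-Ortín [7]; see [8] for stochastic membership. They treat a continuum of agents and a given rule mapping memberships to platforms. Their topological arguments are sensitive to the parity of the dimension, and they do not provide a stable division of finitely many indivisible voters. Our utilities are more special. In return, we obtain exact stability for finite electorates with strategic platforms and no parity condition, together with convergence and a converse.

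#### 1.2.2 On Potentials and Integrability

The argument in Sect. 1.1 for parties that ignore the election is the usual convergence proof for spherical $k$-means [6]. Our construction borrows an idea from consumer theory: a smooth field of lines in the plane can be integrated, while a field of hyperplanes in higher dimension usually cannot (see Samuelson [14] and Rose [13]). Sect. 4 adapts the mean-width method of Manselli and Pucci [11]. The last step of Lemma 7 is a version of Blaschke's characterization of ellipsoids by planar shadow boundaries [3].

## 2 The Model and Preliminaries

The *policy space* $S\subset\mathbb R^k$, $k\ge2$, is compact and convex with nonempty interior. A *link* is a $C^\infty$ function $F:[-\ell,\ell]\to[0,1]$ such that
$$F'>0,\qquad F(u)+F(-u)=1,\qquad \log F\text{ is concave}.$$
We fix a link throughout. An *electorate* is a finite family $(q_v)_{v\in V}$ of nonzero vectors whose sum $Q$ satisfies $|(z-z')\cdot Q|\le\ell$ for all $z,z'\in S$. It is *unanimous* if all the $q_v$ are positive multiples of one vector.

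Given a partition $V=V_A\,\dot\cup\,V_B$, let $Q_X=\sum_{v\in V_X}q_v$. The parties choose $z_A,z_B\in S$, and $A$ wins with probability $F((z_A-z_B)\cdot Q)$. The payoff $R_X$ is the expected inner product of $Q_X$ with the winning policy. The game of [10] is the case where $S$ is the unit ball, $\ell=4$ and $F(u)=\frac12+\frac u8$.

### 2.1 The Payoffs and the First-Order Conditions

Write
$$d=z_A-z_B,\qquad a=d\cdot Q_A,\qquad b=-d\cdot Q_B,\qquad u=d\cdot Q=a-b .$$
Then
$$R_A=z_B\cdot Q_A+F(u)\,a,\qquad R_B=z_A\cdot Q_B+F(-u)\,b .$$
Thus $A$ maximizes its *gain* $F(u)a$, and $B$ maximizes its gain $F(-u)b$. Copying the opponent gives gain zero, so both gains are nonnegative at a PSNE. By continuity of the payoffs, a limit of PSNE of converging games is a PSNE of the limit game.

Let $h=F'/F$, and put
$$h_\pm=h(\pm u)>0,\qquad \kappa_\pm=-h'(\pm u)\ge0 .$$

**Fact 1.** *Suppose $F(u)>0$. If $z_A$ is a best response, then it maximizes $z\mapsto z\cdot(Q_A+h_+aQ)$ over $S$. The converse holds when $a>0$. The same is true for $B$, with $F(-u)$, $b$ and $Q_B+h_-bQ$.*

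Indeed, the gradient of $A$'s gain is $F(u)(Q_A+h_+aQ)$, and the logarithm of the gain is concave on the convex set where the gain is positive.

### 2.2 Stability and Realignment

A *configuration* is a partition together with a PSNE of its game. Let $\sigma_v=1$ on $V_A$ and $\sigma_v=-1$ on $V_B$. The *regret* of voter $v$ is
$$\rho_v=-\sigma_v\,q_v\cdot d ,$$
the amount by which she prefers the other party's policy.

**Definition 1.** A configuration is *stable* if both parties are nonempty and $\rho_v<0$ for every voter $v$.

**Definition 2.** In a *realignment step*, the parties play any PSNE of the current partition, and then every voter in some set $W$ changes party. We require that either $\sum_{v\in W}\rho_v>0$, or $W$ is a single voter with zero regret.

The sum $Q$ does not depend on the partition, so the game depends on the partition only through
$$D=\tfrac12(Q_A-Q_B)=\tfrac12\sum_v\sigma_vq_v .$$
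A realignment step replaces $D$ by a vector $D'\neq D$ with
$$d\cdot(D'-D)=\sum_{v\in W}\rho_v\ \ge0. \tag{1}$$

Let $I$ be the segment from $-Q/2$ to $Q/2$. A partition is *divided* if $D\notin I$. This excludes only the case where $Q_A$ and $Q_B$ are both nonnegative multiples of $Q$, so that the parties have nothing to disagree about.

**Remark.** A unanimous electorate has no stable configuration, since all its voters rank policies alike. Every other electorate has a divided partition: if no partition with $V_A=\{v\}$ is divided, then every $q_v$ is a positive multiple of $Q$.

## 3 The Existence of Stable Configurations on the Ball

In Sect. 3 and 4, $S$ is the unit ball. We fix $Q$ and let $D$ range over all of $\mathbb R^k$, with $Q_A=Q/2+D$ and $Q_B=Q/2-D$. In view of (1), we look for a function whose sublevel set at $D$ is supported there by the equilibrium vector $d$.

Until Lemma 5 we assume $c=\|Q\|>0$. We write $\hat w=w/\|w\|$ for $w\ne0$, and
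$$D=x\nu+y\hat Q,\qquad x\ge0,\quad \|\nu\|=1,\quad \nu\perp Q .$$
The *axis* is the line $x=0$.

### 3.1 The Non-Collinear Case

Suppose $x>0$. In the orthonormal basis $(\nu,\hat Q)$ we have $Q_A=(x,\frac c2+y)$ and $Q_B=(-x,\frac c2-y)$.

**Lemma 1.** *Every PSNE has $a,b>0$ and is of the form*
$$z_A=(\cos\theta,\sin\theta),\qquad z_B=(-\cos\phi,\sin\phi),\qquad |\theta|,|\phi|<\pi/2 .$$
*Moreover, for some $L_A,L_B>0$,*
$$Q_A+h_+aQ=L_Az_A,\qquad Q_B+h_-bQ=L_Bz_B. \tag{2}$$

*Proof.* If $z_B\ne\hat Q_A$, then $A$ obtains a positive gain by moving slightly from $z_B$ toward $\hat Q_A$. By Fact 1, every best response is then the unit vector in the direction of $Q_A+h_+aQ$, a vector with first coordinate $x>0$. The best responses form a convex subset of the sphere, so there is exactly one. The same holds for $B$ if $z_A\neq\hat Q_B$.

By symmetry, it remains to exclude $z_B=\hat Q_A$ at a PSNE. In that case $F(u)>0$, because $F(u)=0$ would force $z_B=\hat Q$. Hence $a\ge0$, which forces $z_A=z_B$. Now $B$ has gain zero although $z_A=\hat Q_A\ne\hat Q_B$, a contradiction. ∎

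Put
$$\mu=\tfrac{\theta+\phi}2,\qquad \psi=\tfrac{\theta-\phi}2,\qquad \xi=c\cos\theta,\qquad \eta=c\cos\phi,\qquad T=\tan\mu .$$
The sum-to-product formulas give
$$d=2\cos\mu\,(\cos\psi,\sin\psi),\qquad \eta-\xi=Tu. \tag{3}$$
Thus $\psi$ is the direction in which the two policies differ.

Let $\dot z_A=(-\sin\theta,\cos\theta)$ and $\dot z_B=(\sin\phi,\cos\phi)$. By (2), the functions
$$E_A=(Q_A+h_+aQ)\cdot\dot z_A,\qquad E_B=(Q_B+h_-bQ)\cdot\dot z_B$$
vanish at a PSNE. Since $\partial_\theta u=\xi$, $\partial_\phi u=-\eta$ and $a-b=u$, at a PSNE we have
$$\begin{aligned}\partial_\theta a&=-h_+a\xi, & \partial_\phi a&=-(1+h_-b)\eta,\\ \partial_\theta b&=-(1+h_+a)\xi, & \partial_\phi b&=-h_-b\eta .\end{aligned}$$
Consequently $M=-\partial(E_A,E_B)/\partial(\theta,\phi)$ equals
$$M=\begin{pmatrix}L_A+(\kappa_++h_+^2)a\xi^2 & \big(h_+(1+h_-b)-\kappa_+a\big)\xi\eta\\[2pt] \big(h_-(1+h_+a)-\kappa_-b\big)\xi\eta & L_B+(\kappa_-+h_-^2)b\eta^2\end{pmatrix}.$$

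**Lemma 2.** *At every PSNE, the determinant of $M$ and the sum of its four entries are both positive.*

*Proof.* Let $\Lambda=1+h_+a+h_-b$. Adding the equations (2) gives $L_Az_A+L_Bz_B=\Lambda Q$. Taking inner products with $\dot z_B$ and $\dot z_A$ yields
$$L_A\sin2\mu=\Lambda\eta,\qquad L_B\sin2\mu=\Lambda\xi. \tag{4}$$
In particular $0<\mu<\pi/2$. Taking inner products of the equations (2) with $d$ and $-d$, respectively, yields
$$a(1+h_+u)=2L_A\cos^2\mu,\qquad b(1-h_-u)=2L_B\cos^2\mu. \tag{5}$$
Multiplying (5) by $T$ and using (3) and (4), we get
$$Ta=\eta+h_+a\xi+h_-b\eta,\qquad Tb=\xi+h_+a\xi+h_-b\eta .$$
Hence $T^2ab>(h_+a\xi+h_-b\eta)^2\ge4h_+h_-ab\,\xi\eta$, and so
$$h_+h_-\xi\eta\,\sin^22\mu<\sin^4\mu<1 .$$
Together with (4) and $\Lambda^2\ge(1+h_+a)(1+h_-b)$, this gives
$$L_AL_B=\frac{\Lambda^2\xi\eta}{\sin^22\mu}>h_+h_-(1+h_+a)(1+h_-b)\,\xi^2\eta^2. \tag{6}$$

*The determinant.* The diagonal entries are positive, so we may assume $M_{12}M_{21}>0$. If both off-diagonal entries are positive, their product is less than $L_AL_B$ by (6). If both are negative, their product is at most $\kappa_+\kappa_-ab\,\xi^2\eta^2$. In either case it is less than $M_{11}M_{22}$.

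*The sum.* By symmetry assume $u\ge0$. Then $\eta\ge\xi$ by (3), and $h_+\le h_-$. By (5), $h_+u\le h_-u<1$.

Since $-h'/h=h-F''/F'$ and $F''/F'$ is odd, we have $\kappa_+/h_++\kappa_-/h_-=h_++h_-$. Therefore $\kappa_+\le h_+^2+h_+h_-$.

From the diagonal of $M$ we keep only the term $\kappa_-b\eta^2$, which is at least $\kappa_-b\xi\eta$. Using $a=b+u$, we obtain
$$\begin{aligned}\frac1{\xi\eta}\sum_{i,j}M_{ij}&>h_++h_-+h_+h_-(a+b)-\kappa_+a\\ &\ge h_+(1-h_+u)+h_-+h_+(h_--h_+)b\ >\ 0. \qquad ∎\end{aligned}$$

**Lemma 3.** *For $x>0$ the game has exactly one PSNE, and it is a smooth function of $(x,y)$. Moreover:*

1. *the derivative of $\psi(x,y)$ in the direction $(-\sin\psi,\cos\psi)$ is positive;*
2. *$\psi(x,y)$ has the sign of $y$.*

*Proof.* By the proof of Lemma 1, each party's best-response angle is a single-valued map from $[-\pi/2,\pi/2]$ into its interior. These maps have closed graphs, so they are continuous. The PSNE correspond to the fixed points of their composition $\Psi$, and at least one exists.

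At a fixed point, the implicit function theorem and Lemma 2 give
$$\Psi'=\frac{M_{12}M_{21}}{M_{11}M_{22}}<1 .$$
Thus $\Psi(\theta)-\theta$ has negative derivative at each of its zeros, so it has only one zero. Uniqueness makes the PSNE continuous in $(x,y)$, and $\det M\ne0$ makes it smooth.

(1) Move $D$ with velocity $w=(-\sin\psi,\cos\psi)$. With $\theta,\phi$ held fixed, this does not change $a$, $b$ or $u$, because $w\perp d$. So $E_A$ and $E_B$ change at the rates $w\cdot\dot z_A=\cos\mu$ and $-w\cdot\dot z_B=-\cos\mu$. The equilibrium angles therefore satisfy $M(\theta',\phi')^\top=\cos\mu\,(1,-1)^\top$, and
$$2\psi'=\theta'-\phi'=\frac{\cos\mu}{\det M}\sum_{i,j}M_{ij}>0 .$$

(2) If $y=0$, symmetry and uniqueness give $\psi=0$. Conversely, if $\psi=0$, then $u=0$, $a=b$, and $L_A=L_B$ by (4). The second coordinates of (2) then give $y=0$. By part (1), $\partial_y\psi>0$ when $y=0$. The claim follows because the quadrants $y>0$ and $y<0$ are connected. ∎

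### 3.2 The Potential

Consider the differential equation
$$X'(y)=-\tan\psi(X(y),y) \tag{7}$$
in the half-plane $x>0$. Its solution curves are orthogonal to $d$. For $r>0$, let $X_r$ be the maximal solution with $X_r(0)=r$, defined on an open interval $J_r$. Let $K_r\subset\mathbb R^k$ be the closure of the solid of revolution
$$\{x\nu+y\hat Q:\ y\in J_r,\ 0\le x\le X_r(y),\ \nu\perp Q,\ \|\nu\|=1\}.$$

**Definition 3.** The *potential* is $\Phi(D)=\inf\{r>0: D\in K_r\}$.

**Lemma 4.** *The potential is finite. For $r>0$, the set $\{\Phi\le r\}$ equals $K_r$ and is a strictly convex body. The set $\{\Phi=0\}$ lies in the axis. If $D$ is off the axis, then*
$$d\cdot(D'-D)\le0\quad\text{whenever }\Phi(D')\le\Phi(D). \tag{8}$$

*Proof.* By Lemma 3(1), $\psi$ strictly increases with $y$ along every solution of (7). Hence every solution is strictly concave.

Start at any point $(x_0,y_0)$ of the half-plane and follow the solution toward $y=0$. By Lemma 3(2), $X$ increases and $|\psi|$ decreases on the way. So $X$ stays between $x_0$ and $x_0+|y_0\tan\psi(x_0,y_0)|$, and the solution reaches $y=0$. Thus every point of the half-plane lies on the graph of exactly one $X_r$.

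The function $X_r$ is positive and strictly concave with $X_r'(0)=0$, so $J_r$ is bounded. It tends to $0$ at both ends of $J_r$, since otherwise the solution would extend. It follows that $K_r$ is a compact convex body. It is strictly convex because $X_r$ is strictly concave and the cross-sections are Euclidean balls.

Distinct solutions do not cross. Hence for $r<s$ we have $J_r\subseteq J_s$ and $X_r<X_s$ on $J_r$. So the bodies are nested, and an off-axis point $D$ has $\Phi(D)=r$ exactly when $x=X_r(y)$. In particular $\Phi>0$ off the axis. The union of the bodies is convex and contains every off-axis point, so it is $\mathbb R^k$.

For $r>0$, the convex bodies $\{\Phi\le r\}=\bigcap_{s>r}K_s$ and $K_r$ have the same off-axis points. Each is the closure of its off-axis points, so they are equal.

Finally, let $D$ be off the axis with $\Phi(D)=r$, and let $D'\in K_r$ have coordinates $(x',y')$. By concavity,
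$$\nu\cdot D'\le x'\le X_r(y')\le x-(y'-y)\tan\psi(x,y).$$
By (3), this is (8). ∎

### 3.3 The Collinear Case and the Main Theorem

A realignment process may land on the axis, where the PSNE need not be unique. The next lemma covers this case too. When $Q=0$ we define $\Phi(D)=\|D\|$.

**Lemma 5.** *Let $D\notin I$. Then a PSNE exists, and every PSNE has $a,b>0$. Moreover, for every PSNE and every $D'\ne D$ with $d\cdot(D'-D)\ge0$, we have $D'\notin I$ and $\Phi(D')>\Phi(D)$.*

*Proof.* Note that $d\cdot(Q/2-D)=-b$ and $d\cdot(-Q/2-D)=-a$. So $D'\notin I$ follows once we know that $a,b>0$. The inequality $\Phi(D')>\Phi(D)$ follows once we know that $D$ is the unique maximizer of $D'\mapsto d\cdot D'$ on $\{\Phi\le\Phi(D)\}$.

If $Q=0$, then $z_A=\hat D=-z_B$ and the claims are immediate. If $Q\neq0$ and $D$ is off the axis, they follow from Lemmas 1, 3 and 4.

In the remaining case we may assume, by symmetry, that $Q_A=\lambda Q$ with $\lambda>1$. The gains are $\lambda uF(u)$ and $(\lambda-1)uF(-u)$. A PSNE must have $u\ge0$, and then $z_A=\hat Q$, since $uF(u)$ is strictly increasing for $u\ge0$. Party $B$ maximizes the strictly log-concave function $uF(-u)$ on $[0,2c]$, which has a unique maximizer $u^*>0$. So the PSNE are the pairs $(\hat Q,z_B)$ with $z_B$ in the slice
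$$Z=\{z\in S: z\cdot Q=c-u^*\}.$$
All of them have $a,b>0$.

Fix a unit vector $\nu\perp Q$ and let $D_\epsilon=D+\epsilon\nu$. The bodies $K_r$ are convex and symmetric about the axis, so $\Phi(D)\le\Phi(D_\epsilon)$. By Lemma 1, the equilibrium policy of $B$ at $D_\epsilon$ lies on the half-circle
$$\{-\cos\phi\,\nu+\sin\phi\,\hat Q:\ |\phi|\le\pi/2\}.$$
As $\epsilon\downarrow0$, the PSNE therefore converges to $(\hat Q,z_\nu)$, where $z_\nu$ is the unique point of $Z$ on this half-circle.

Apply (8) at $D_\epsilon$ and pass to the limit. This proves (8) at $D$ for $d=\hat Q-z_\nu$. Since $Z$ is the convex hull of the points $z_\nu$, inequality (8) holds for every PSNE at $D$.

It remains to see that the maximizer is unique. If $\Phi(D)>0$, this follows from strict convexity. If $\Phi(D)=0$, it follows because $\{\Phi=0\}$ lies in the axis and $d\cdot Q=u^*\neq0$. ∎

**Theorem 1.** *Let $S$ be the unit ball. Every sequence of realignment steps that starts from a divided partition is finite, and every maximal such sequence ends in a stable configuration. In particular, an electorate has a stable configuration if and only if it is not unanimous.*

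*Proof.* By (1) and Lemma 5, each step leads to a divided partition of strictly larger potential. So no partition is repeated.

Consider a divided partition from which no step is possible. A PSNE exists by Lemma 5. At every PSNE all regrets are negative, since a voter with $\rho_v\ge0$ could switch alone. Both parties are nonempty because $a,b>0$. The last claim follows from the remark in Sect. 2.2. ∎

The theorem also gives existence for a continuum of voters, in odd and even dimensions alike.

**Corollary 1.** *Let preference vectors follow a distribution $P$ with a density, a finite first moment, and mean $Q$ with $2\|Q\|\le\ell$. Suppose that every open half-space bounded by a hyperplane through the origin has positive mass. Then there is $d\ne0$ such that the game between the parties $\{q\cdot d>0\}$ and $\{q\cdot d<0\}$ has a PSNE with $z_A-z_B=d$.*

*Proof.* Let $m(e)=\frac12\int|e\cdot q|\,\mathrm dP$. For $e\ne0$ we have $m(e)>\frac12|e\cdot Q|$.

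Choose finite partitions of $\mathbb R^k$ along which the conditional means of $q$ converge to $q$ in $L^1(P)$. Treat each cell $C$ as a voter with vector $q_C=\int_Cq\,\mathrm dP$, discarding zero vectors. The functions $m_j(e)=\frac12\sum_C|e\cdot q_C|$ converge to $m$ uniformly on the unit sphere, so these electorates are eventually non-unanimous.

Their stable configurations satisfy $\hat d_j\cdot D_j=m_j(\hat d_j)$, and $e'\cdot D_j\le m_j(e')$ for all $e'$. Pass to a subsequence along which $D_j\to D$, $\hat d_j\to e$, and the policies converge. Then $e\cdot D=m(e)$, so $D\notin I$. The limiting PSNE has $d\ne0$ by Lemma 5, and hence $\hat d=e$.

Also, $D$ is a subgradient of $m$ at $e$. Since $P$ has a density, $m$ is differentiable there. Thus $D=\frac12\int\operatorname{sign}(e\cdot q)\,q\,\mathrm dP$, as required. ∎

## 4 Good News on the Speed of Realignment

Let $N=\sum_v\|q_v\|$. Suppose that at step $t$ the policy difference is $d_t$ and the set $W_t$ switches. The *normalized regret* of the step is
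$$\varepsilon_t=\frac{\sum_{v\in W_t}\rho_v}{N\,\|d_t\|}\in[0,1].$$
Because we divide by $\|d_t\|$, this quantity does not become small merely because the two policies are close.

**Theorem 2.** *Let $S$ be the unit ball. Every sequence of realignment steps that starts from a divided partition satisfies $\sum_t\varepsilon_t^2\le\pi$.*

*Proof.* If $Q=0$, let $\hat Q$ be any unit vector. In all cases $\Phi(D)$ depends only on the coordinates $(x,y)$ of $D$. Let $P_t=(x_t,y_t)$ be the coordinates of $D_t$, so that $\|P_t\|\le N/2$.

Choose a unit vector $\nu\perp\hat Q$ such that
$$D_t=x_t\nu+y_t\hat Q,\qquad \hat d_t=e_1\nu+e_2\hat Q,\qquad e_1\ge0 .$$
Off the axis this is possible by (3), or by $\hat d_t=\hat D_t$ if $Q=0$. On the axis, $\nu$ may be chosen freely. Put $e=(e_1,e_2)$.

For $s\le t$, the point $x_s\nu+y_s\hat Q$ has potential $\Phi(D_s)\le\Phi(D_t)$. So Lemma 5 gives $e\cdot P_s\le e\cdot P_t$. Since $\nu\cdot D_{t+1}\le x_{t+1}$, equation (1) gives $e\cdot(P_{t+1}-P_t)\ge\varepsilon_tN$. Hence every unit vector $e'$ at angle $\tau$ from $e$ satisfies
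$$e'\cdot(P_{t+1}-P_s)\ge(\varepsilon_t-|\tau|)N\qquad\text{for all }s\le t. \tag{9}$$

Define
$$\Pi_t=\int_0^{2\pi}\max_{s\le t}\,P_s\cdot(\cos\tau,\sin\tau)\,\mathrm d\tau .$$
Then $\Pi_0=0$, $\Pi_t\le\pi N$, and the integrand is nondecreasing in $t$. Integrating (9) over $|\tau|\le\varepsilon_t$ gives $\Pi_{t+1}-\Pi_t\ge\varepsilon_t^2N$. Summing over $t$ proves the theorem. ∎

**Remark.** Suppose that in each round all voters with positive regret switch at once. After at most $\pi/\varepsilon^2$ rounds, the process reaches a configuration whose positive regrets sum to less than $\varepsilon N\|d\|$. A round takes one PSNE computation and $O(k|V|)$ further arithmetic operations. The potential is never evaluated.

## 5 Bad News Beyond Ellipsoids

Call $S$ *smooth* if its boundary is $C^\infty$ with positive curvature everywhere. Its support function $H(w)=\max_{z\in S}z\cdot w$ is then $C^\infty$ away from $0$. The gradient $g(w)=\nabla H(w)$ is the unique maximizer of $z\cdot w$ over $S$. The Hessian $G(w)=\nabla^2H(w)$ is positive semidefinite with kernel $\mathbb Rw$.

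**Theorem 3.** *Let $k\ge3$, let $S$ be smooth, and let $F$ be any link. The following are equivalent.*

1. *$S$ is an ellipsoid.*
2. *For every electorate, every sequence of realignment steps from a divided partition is finite.*
3. *Every non-unanimous electorate has a stable configuration.*
4. *Every non-unanimous electorate has a configuration with $z_A\ne z_B$ in which no voter has positive regret.*

We show first that outside ellipsoids the map $D\mapsto d$ has a rotational component. We then turn that rotation into an electorate.

### 5.1 The Twist of the Equilibrium Map

Put $\alpha=\frac12+h_+a$ and $\beta=\frac12+h_-b$.

**Lemma 6.** *Let $D_0\ne0$. For $(D,Q)$ near $(D_0,0)$, the game has exactly one PSNE. It is smooth in $(D,Q)$, has $a,b>0$, and satisfies*
$$z_A=g(D+\alpha Q),\qquad z_B=g(-D+\beta Q). \tag{10}$$

*Proof.* For small $Q$, both winning probabilities are positive on $S\times S$ and the arguments of $g$ are bounded away from zero. By Fact 1, every PSNE satisfies (10).

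As a function of $(z_A,z_B)\in S\times S$, the right side of (10) has derivative $O(\|Q\|)$. So it is a contraction. Its unique fixed point is smooth in $(D,Q)$ by the implicit function theorem.

At $Q=0$ we have $a=b=H(D)+H(-D)>0$. Hence $a,b>0$ nearby, and the fixed point is a PSNE by Fact 1. ∎

Write $d(D,Q)$ for the equilibrium value of $d$. All derivatives of equilibrium quantities below are taken in $D$, with $Q$ fixed. Define the bilinear form
$$\mathcal B(w,w')=w'\cdot\partial_wd .$$

**Definition 4.** The pair $(D,Q)$ is *twisted* if the restriction of $\mathcal B$ to the hyperplane $d^\perp$ is not symmetric.

**Lemma 7.** *Let $k\ge3$, and suppose $S$ is smooth and not an ellipsoid. Then there are arbitrarily short vectors $D_0\ne0$ such that $(D_0,Q)$ is twisted for arbitrarily small $Q$.*

*Proof.* Suppose instead that for every sufficiently short $D\ne0$, the pair $(D,Q)$ is untwisted for all sufficiently small $Q$. We show that $S$ is an ellipsoid.

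*Step 1: a formula for the twist.* Let $s_A=z_A\cdot Q$, $s_B=z_B\cdot Q$ and $\Delta=d\cdot D$. Then
$$u=s_A-s_B,\qquad a=\Delta+u/2,\qquad b=\Delta-u/2 .$$
By (10), the derivatives of $z_A$ are orthogonal to $D+\alpha Q$, and those of $z_B$ are orthogonal to $-D+\beta Q$. Differentiating $\Delta$ therefore gives
$$d=\nabla\Delta+\alpha\nabla s_A+\beta\nabla s_B. \tag{11}$$
So $\mathcal B(w,w')-\mathcal B(w',w)$ is the value at $(w,w')$ of the two-form
$$\nabla\alpha\wedge\nabla s_A+\nabla\beta\wedge\nabla s_B .$$
For derivatives in directions in $d^\perp$, equation (11) gives
$$\begin{aligned}\partial a&=-h_+a\,\partial s_A-(1+h_-b)\,\partial s_B,\\ \partial b&=-(1+h_+a)\,\partial s_A-h_-b\,\partial s_B .\end{aligned}$$
Also $\partial\alpha=h_+\partial a-\kappa_+a\,\partial u$ and $\partial\beta=h_-\partial b+\kappa_-b\,\partial u$. Substituting, we find that on $d^\perp$ the two-form equals $\Gamma\,\nabla s_A\wedge\nabla s_B$, where
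$$\Gamma=h_+-h_--h_+h_-u-\kappa_+a+\kappa_-b .$$
This is a smooth function of $(\Delta,u)$ with $\Gamma(\Delta,0)=0$ and
$$\partial_u\Gamma(0,0)=3h'(0)-h(0)^2<0 .$$
Hence $\Gamma\ne0$ whenever $\Delta$ and $u$ are small and $u\ne0$.

At an untwisted pair with $\Gamma\ne0$, the space $U=\operatorname{span}(d,\nabla s_A,\nabla s_B)$ therefore has dimension at most two. It contains $\nabla\Delta$ by (11), and so it contains $\nabla\alpha$ and $\nabla\beta$. Put $G_A=G(D+\alpha Q)$ and $G_B=G(-D+\beta Q)$. Differentiating (10) gives
$$\nabla s_A=G_AQ+(Q\cdot G_AQ)\nabla\alpha,\qquad \nabla s_B=-G_BQ+(Q\cdot G_BQ)\nabla\beta .$$
Thus $G_AQ,G_BQ\in U$.

Now fix a short $D\ne0$ and a vector $q$ with $d(D,0)\cdot q\ne0$. For $Q=\epsilon q$ with small $\epsilon>0$, both $\Delta$ and $u$ are small and $u\ne0$. Therefore
$$d\wedge G_Aq\wedge G_Bq=0. \tag{12}$$

*Step 2: $S$ is centrally symmetric.* Let $\epsilon\to0$ in (12). The vectors $G(\pm D)q$ are orthogonal to $D$, while $d(D,0)\cdot D>0$. Hence $G(D)q$ and $G(-D)q$ are parallel. By continuity and homogeneity, this holds for all $q$ and all $D\ne0$.

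Both Hessians are positive definite on $D^\perp$, so $G(-D)=\lambda(D)G(D)$ for a smooth function $\lambda>0$. The left side is the Hessian of $D\mapsto H(-D)$. Symmetry of third derivatives gives
$$(\partial_l\lambda)\,G_{ij}=(\partial_i\lambda)\,G_{lj}\qquad\text{for all }i,j,l .$$
If $\nabla\lambda\ne0$, every column of $G$ is parallel to $\nabla\lambda$. This is impossible, since $G$ has rank $k-1\ge2$. So $\lambda$ is constant, and $\lambda(D)\lambda(-D)=1$ gives $\lambda=1$.

Thus $H(D)-H(-D)$ is linear, and $S$ has a center of symmetry. Translating $S$ changes neither $d$ nor $G$. We may therefore assume that $H$ and $G$ are even and $g$ is odd.

*Step 3: $g$ maps planes into planes.* Now $G_A=G(D+\alpha\epsilon q)$ and $G_B=G(D-\beta\epsilon q)$. Replace the last factor of (12) by $(G_Aq-G_Bq)/((\alpha+\beta)\epsilon)$ and let $\epsilon\to0$. We obtain
$$g(D)\wedge\partial_qg(D)\wedge\partial_q^2g(D)=0 .$$
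Again this extends to all $q$ and all $D\ne0$.

Let $D,q$ be linearly independent and put $\gamma(t)=g(D+tq)$. The vector $\gamma'(t)$ is nonzero and orthogonal to $D+tq$, whereas $\gamma(t)\cdot(D+tq)>0$. So $\gamma$ and $\gamma'$ are independent, and $\gamma''$ is a combination of them with smooth coefficients. By uniqueness for linear differential equations, $\gamma$ stays in the plane spanned by $\gamma(0)$ and $\gamma'(0)$.

*Step 4: $S$ is an ellipsoid.* The map $g$ is an odd homeomorphism from the unit sphere to the boundary of $S$, so it induces a homeomorphism of $\mathbb{RP}^{k-1}$. By Step 3 it maps each projective line into a projective line. A continuous injection between circles is onto, so it maps lines onto lines.

The fundamental theorem of projective geometry [1, Ch. II] states that, for $k\ge3$, such a bijection is induced by an invertible linear map $C$. Thus $g(w)$ is parallel to $Cw$. Since $g(w)\cdot w=H(w)>0$, we may choose the sign of $C$ so that $w\cdot Cw>0$ for all $w\ne0$. Then $\nabla\log H(w)=Cw/(w\cdot Cw)$.

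Let $C_0$ be the antisymmetric part of $C$, and let $\chi(w)=\log H(w)-\frac12\log(w\cdot Cw)$. Then
$$\nabla\chi(w)=\frac{C_0w}{w\cdot Cw}.$$
Take independent $w_1,w_2$ and the closed curve $w=w_1\cos t+w_2\sin t$. Along it, the derivative of $\chi$ is $(w_2\cdot C_0w_1)/(w\cdot Cw)$. This has constant sign, so it must vanish. Hence $C_0=0$ and $\chi$ is constant. So $H^2$ is a positive definite quadratic form, and $S$ is an ellipsoid. ∎

### 5.2 An Electorate That Never Settles

**Lemma 8.** *Suppose $D_0\neq0$ and $(D_0,Q)$ is twisted for arbitrarily small $Q$. Then there is a non-unanimous electorate in which every configuration with $z_A\ne z_B$ has a voter with positive regret. This electorate also has an infinite realignment sequence starting from a divided partition.*

*Proof.* We use heavy *anchor* voters to hold $D$ near $D_0$, and light *swing* voters who follow the twist.

*The parameters.* Let $\gamma_i=2^i/(2^{k+1}-1)$ for $0\le i\le k$. If $n_i\in\{-1,0,1\}$ are not all zero, then $\gamma_0\le|\sum_in_i\gamma_i|\le1$.

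We have $d(\lambda D_0,0)=\operatorname{sign}(\lambda)\,d(D_0,0)$ and $d(D_0,0)\cdot D_0>0$. By compactness, there is $\delta>0$ such that the conclusions of Lemma 6 hold at $(D,Q)$ and
$$\operatorname{sign}\big(d(D,Q)\cdot q\big)=\operatorname{sign}\lambda \tag{13}$$
whenever $\gamma_0\le|\lambda|\le1$, $\|D-\lambda D_0\|<\delta$, $\|Q\|<\delta$, and $\|q-\gamma_iD_0\|<\delta$ for some $i$.

At $(D_0,0)$, the form $\mathcal B$ has matrix $G(D_0)+G(-D_0)$. This is positive definite on $d^\perp$, because $D_0\notin d^\perp$. So we can fix a twisted pair $(D_0,Q)$ with $\|Q\|<\delta/2$ at which the symmetric part of $\mathcal B$ is positive definite on $d^\perp$.

Choose a two-dimensional subspace of $d^\perp$ on which $\mathcal B$ is not symmetric. Using the symmetric part of $\mathcal B$ as inner product, identify this subspace with $\mathbb C$. Then
$$\mathcal B(w,w')=\operatorname{Re}\big(\overline{w'}\,(1+\mathrm i\omega)\,w\big)$$
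for some real $\omega\ne0$. Let $m$ be a power of two with $\pi/(2m)<|\arctan\omega|$, and let $\zeta=e^{\mathrm i\pi/m}$.

*The electorate.* Choose $f_0,\dots,f_k$ such that $\sum_if_i=D_0$, $\sum_i\|f_i-\gamma_iD_0\|<\delta/2$, and $f_1,\dots,f_k$ are linearly independent. For a small $\epsilon>0$, take the following voters:

- swing voters $\epsilon\zeta^j$ for $0\le j<m$;
- anchors $f_i$ and $-f_i$ for $1\le i\le k$;
- anchors $f_0+R$ and $-f_0+R$, where $R=\frac12\big(Q-\epsilon\sum_j\zeta^j\big)$.

Their sum is $Q$, and they are not unanimous.

*The anchors must split.* Consider a configuration with $d\ne0$ and no positive regret. For small $\epsilon$, its vector $D$ lies within $\delta/2$ of $\sum_in_if_i$. Here $n_i=0$ if the two anchors of pair $i$ are in the same party, and $n_i=\pm1$ otherwise.

Some $i\ge1$ has $d\cdot f_i\ne0$, and that pair must be separated. So $\lambda=\sum_in_i\gamma_i$ satisfies $\gamma_0\le|\lambda|\le1$ and $\|D-\lambda D_0\|<\delta$. Renaming the parties if necessary, assume $\lambda>0$. By (13), the first anchor of every pair is in $A$ and the second is in $B$. Call a partition with this property *anchored*.

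*Some swing voter always has positive regret.* In any anchored partition,
$$D=D_0+\tfrac\epsilon2E,\qquad E=\sum_{j=0}^{m-1}\sigma_j\zeta^j ,$$
where $\sigma_j=\pm1$ records the party of swing voter $j$. The minimal polynomial of $\zeta$ over $\mathbb Q$ is $X^m+1$, so $E\ne0$. Since $\zeta^j\perp d(D_0,Q)$, the regret of swing voter $j$ is
$$-\tfrac{\epsilon^2}2\,\mathcal B(E,\sigma_j\zeta^j)+O(\epsilon^3). \tag{14}$$

Suppose that $\mathcal B(E,\sigma_j\zeta^j)\ge0$ for all $j$. The points $\sigma_j\zeta^j$ comprise one point from each antipodal pair of $2m$-th roots of unity. They all lie in the closed half-plane centered on the direction of $(1+\mathrm i\omega)E$. So they are $m$ consecutive roots, and their sum $E$ makes an angle of at most $\pi/(2m)$ with $(1+\mathrm i\omega)E$. But that angle is $|\arctan\omega|$, which contradicts the choice of $m$.

There are finitely many sign patterns. So for small $\epsilon$, (14) shows that every anchored partition has a swing voter with positive regret. This proves the first claim.

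Moving that voter leaves the partition anchored, so the step can be repeated forever. Anchored partitions are divided, because they have $a,b>0$, which is impossible when $D\in I$. ∎

*Proof of Theorem 3.* An ellipsoid is the image of the unit ball under a map $z\mapsto z_0+Cz$ with $C$ invertible. Replacing each $q_v$ by $C^\top q_v$ turns its game into the game on the ball, with the same gains, regrets and divided partitions. So (1) implies (2) and (3) by Theorem 1. Clearly (3) implies (4). If (1) fails, then Lemmas 7 and 8 show that (2) and (4) both fail. ∎

**Remark.** The vectors in Lemma 8 can all be taken arbitrarily short. So the counterexample can be made to satisfy the normalization $\|Q_A\|,\|Q_B\|\le1$ of [10] for every partition. Its swing voters are light, and Theorem 3 concerns exact stability only.

## 6 Concluding Remarks

In the game of [10], the supporters need not be given in advance. Unless the voters are unanimous, they can be divided so that each prefers her own party's equilibrium policy, and uncoordinated switching finds such a division. Without electoral incentives, switching by dissatisfied voters stops in every policy space. With them, in dimension at least three, the only smooth policy spaces in which it always stops are the ellipsoids. We close with three questions.

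**Other policy spaces.** Theorem 3 does not cover polytopes or planar policy spaces. In the plane there is no twist, and the issue is whether Lemma 3 extends beyond ellipses.

**More parties.** Our potential uses the rotational symmetry about $Q$, which a third party generally breaks. Can three parties fail to have a stable configuration even on the ball?

**Farsighted voters.** Our voters compare the two policies currently on offer. A voter could instead anticipate how her move changes the equilibrium. We do not know whether that membership game always has a PSNE with two distinct policies.

## References

[1] E. Artin. *Geometric Algebra*. Interscience, 1957.

[2] D. P. Baron. Government formation and endogenous parties. *American Political Science Review* 87 (1993), 34–47.

[3] W. Blaschke. *Kreis und Kugel*. Veit, 1916.

[4] R. L. Calvert. Robustness of the multidimensional voting model: candidate motivations, uncertainty, and convergence. *American Journal of Political Science* 29 (1985), 69–95.

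[5] A. Caplin and B. Nalebuff. Competition among institutions. *Journal of Economic Theory* 72 (1997), 306–342.

[6] I. S. Dhillon and D. S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning* 42 (2001), 143–175.

[7] A. M. Gomberg, F. Marhuenda and I. Ortuño-Ortín. A model of endogenous political party platforms. *Economic Theory* 24 (2004), 373–394.

[8] A. M. Gomberg, F. Marhuenda and I. Ortuño-Ortín. Endogenous party platforms: "stochastic" membership. *Economic Theory* 62 (2016), 839–866.

[9] C.-C. Lin, C.-J. Lu and P.-A. Chen. How good is a two-party election game? *Theoretical Computer Science* 871 (2021), 79–93.

[10] C.-C. Lin, C.-J. Lu, P.-A. Chen and C.-C. Hung. Computing pure-strategy Nash equilibria in a two-party policy competition: existence and algorithmic approaches. arXiv:2512.22552, 2025. Extended abstract in AAMAS 2026.

[11] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata* 38 (1991), 211–227.

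[12] J. E. Roemer. *Political Competition: Theory and Applications*. Harvard University Press, 2001.

[13] H. Rose. Consistency of preference: the two-commodity case. *Review of Economic Studies* 25 (1958), 124–125.

[14] P. A. Samuelson. The problem of integrability in utility theory. *Economica* 17 (1950), 355–385.

[15] D. Wittman. Candidate motivation: a synthesis of alternative theories. *American Political Science Review* 77 (1983), 142–157.
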